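# Finite sets of immobile indices in Linear Copositive Programming and polyhedral faces of the completely positive cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kostyukova and Tchemisova obtained optimality conditions for linear copositive problems whose set of immobile indices is finite. We determine which finite sets occur in this role, up to affine equivalence and with the matrix order left free. They are the vertex sets of polytopes in which any two vertices are separated by two faces that together contain all vertices. Matrices of order less than $2^{d+1}$ suffice to realize such a set of dimension $d$, and for $d\ge5$ order at least $2^{d-1}$ may be required. Recognizing these sets is NP-complete. We then describe the polyhedral faces of completely positive cones up to linear isomorphism. An exposed polyhedral face of dimension $h\ge1$ with $N$ extreme rays exists, in some order, if and only if $h\le N\le\Phi(h)$, where $\Phi(h)$ is the $h$-th positive integer with at most two ones in its binary expansion. Without exposedness, $N$ is unbounded already for $h=5$.

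**KEYWORDS**
Copositive Programming, immobile index, immobility order, completely positive cone, exposed face, neighborly polytope.

**Abbreviations:** LCP (Linear Copositive Programming)

**AMS CLASSIFICATION**
90C25, 90C34, 15B48, 52B05

## 1. Introduction

Linear Copositive Programming (LCP) deals with problems

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{i=1}^nA_ix_i\in\mathcal C_k, \tag{1}$$

where the $A_i$ are symmetric matrices of order $k$, and $\mathcal C_k$ is the cone of symmetric matrices $D$ with $t^TDt\ge0$ for all $t\in\mathbb R^k_+$. These problems and their duals, posed over the completely positive cone $\mathcal C_k^*$, model many nonconvex quadratic and discrete problems [1].

The Slater condition fails for a feasible problem (1) exactly when some vector $t$ of the unit simplex satisfies $t^T\mathcal A(x)t=0$ for all feasible $x$. Such vectors are called *immobile indices*. In [2], Kostyukova and Tchemisova assumed that the set $T^*$ of these indices is finite. They proved an optimality criterion and a strong duality theorem in which each immobile index carries a vector multiplier. The assumption was later removed from the criterion [3], but it leaves a question about the problems that satisfy it: *which finite sets can be sets of immobile indices?*

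The question also has a conic form. The matrices $tt^T$, $t\in T^*$, generate an exposed face of $\mathcal C_k^*$, and this face is polyhedral exactly when $T^*$ is finite. So we are also asking which polyhedral cones are exposed faces of completely positive cones.

The closest earlier work starts from a given matrix or a given order. Hildebrand [4] found restrictions on the supports of minimal zeros of copositive matrices, and in [5] the zero set is represented through the maximal cliques of a graph. Copositive matrices with finitely many zeros yield lower bounds on the cp-rank [6,7], and quadratic forms with exponentially many strict local minimizers on a simplex are constructed in [8]. Polyhedral faces of $\mathcal C_k^*$ arise from unique completely positive factorizations [9]. The cone $\mathcal C_k^*$ has non-exposed faces for $k\ge5$ [10], and polyhedral ones are constructed in [11]. We know of no earlier characterization of the shapes that can occur when the order is free.

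In this paper, we characterize the finite sets of immobile indices up to affine equivalence (Theorem 3.2). We find the worst-case order needed to realize them within a factor of four in dimension $d\ge5$ (Theorem 3.2 and Proposition 3.3). We also decide when the shape of $T^*$ forces positive immobility orders (Theorem 3.4), and prove that recognition is NP-complete (Theorem 3.6). On the conic side, we determine all possible pairs (dimension, number of extreme rays) for exposed polyhedral faces (Theorem 4.3) and describe all polyhedral faces (Theorem 4.5). In particular, some faces are not linearly isomorphic to an exposed face of any completely positive cone.

Section 2 introduces the basic notions, Section 3 treats the sets of immobile indices, and Section 4 treats the faces. Section 5 concludes.

## 2. Immobile indices, their multiplier cone and complementary pairs

We write $e_p$ for the unit vectors, $e$ for the vector of ones, and $A\bullet B:=\operatorname{trace}(AB)$. Let $T:=\{t\in\mathbb R^k_+:e^Tt=1\}$. For $U\subset T$ and $D\in\mathcal C_k$, put

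$$\mathcal M(U):=\operatorname{cone}\{tt^T:t\in U\},\qquad Z(D):=\{t\in T:t^TDt=0\}.$$

The cone $\mathcal C_k^*=\mathcal M(T)$ is dual to $\mathcal C_k$, and its extreme rays correspond bijectively to the matrices $tt^T$, $t\in T$. Hence every nonzero face of $\mathcal C_k^*$ equals $\mathcal M(U)$ for a unique $U\subset T$, and it is polyhedral if and only if $U$ is finite. The exposed faces are the cones $\mathcal M(Z(D))$, $D\in\mathcal C_k$.

The feasible set $X$ of (1) is always assumed nonempty. The set of immobile indices is

$$T^*:=\{t\in T:t^T\mathcal A(x)t=0\ \ \forall x\in X\}.$$

Thus $\mathcal M(T^*)$ consists of the multipliers $W\in\mathcal C_k^*$ with $W\bullet\mathcal A(x)=0$ for all $x\in X$. For $t\in T^*$, let

$$P_{0*}(t):=\{p:\ t_p=0,\ \ e_p^T\mathcal A(x)t=0\ \ \forall x\in X\}.$$

In the language of [2], these are the zero coordinates $p$ of $t$ for which the immobility order along $e_p-e_s$, where $t_s>0$, is positive.

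**Proposition 2.1.** *Let $\bar x$ be a relative interior point of $X$ and $D:=\mathcal A(\bar x)$. Then $T^*=Z(D)$, and every $t\in T^*$ satisfies*

$$Dt\ge0,\qquad t_p(Dt)_p=0\ \ \forall p,\qquad P_{0*}(t)=\{p:t_p=(Dt)_p=0\}. \tag{2}$$

*Every $D\in\mathcal C_k$ arises in this way from some problem (1).*

**Proof.** Let $B\in\mathcal C_k$ and $t\in Z(B)$. The inequality $(t+\theta e_p)^TB(t+\theta e_p)\ge0$ for small $\theta>0$ gives $(Bt)_p\ge0$. Then $t^TBt=0$ gives $t_p(Bt)_p=0$ for all $p$.

An affine function that is nonnegative on $X$ and vanishes at $\bar x$ vanishes on all of $X$. Applying this to $t^T\mathcal A(x)t$ for $t\in T$, and to $e_p^T\mathcal A(x)t$ for $t\in T^*$, we obtain $T^*=Z(D)$ and (2). For the last statement, take $n=1$, $A_0=0$, $A_1=D$ and $\bar x=1$. $\square$

From now on, $V$ is a nonempty finite subset of a real affine space. Its *dimension* is that of its affine hull. Two sets are *affinely equivalent* if an affine bijection between their affine hulls maps one onto the other. A problem (1) *realizes* $V$ if its set $T^*$ is affinely equivalent to $V$.

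**Definition 2.2.** A *complementary pair* for $V$ is a pair $(a,b)$ of affine functions such that

$$a(v)\ge0,\qquad b(v)\ge0,\qquad a(v)b(v)=0\qquad\forall v\in V.$$

The pair is *strict* if $a+b>0$ on $V$. It *separates* $u$ from $v$ if $a(u)>0$ and $b(v)>0$. The set $V$ is *facially separated* if any two distinct points of $V$ are separated by a complementary pair for $V$.

Geometrically, a separating pair gives two faces of $\operatorname{conv}V$ that together contain $V$, the first missing $u$ and the second missing $v$. Conditions of this kind are the facial disjunctions of Balas [12].

Nonempty subsets of a facially separated set are facially separated. So is $\{0,1\}^d$, by means of the pairs $(y_i,1-y_i)$ and $(1-y_i,y_i)$.

**Proposition 2.3.** *If $T^*$ is finite and nonempty, then any two of its points are separated by one of the complementary pairs*

$$a(t)=t_p,\qquad b(t)=(Dt)_p,\qquad p=1,\dots,k. \tag{3}$$

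**Proof.** These pairs are complementary by (2). Let $u\ne v$ belong to $T^*$. If $u^TDv=0$, then the segment $[u,v]$ lies in $Z(D)$, which is impossible. Hence $u_p(Dv)_p>0$ for some $p$. $\square$

## 3. Characterization of the finite sets of immobile indices

To prove the converse of Proposition 2.3, we encode linear equations by squares and complementarity conditions by products. This is the usual device in completely positive reformulations [1,13].

**Lemma 3.1.** *Let $V$ affinely span $\mathbb R^d$. Let $(a_i,b_i)$, $i=1,\dots,m$, be complementary pairs for $V$, and let $g_1,\dots,g_r$ be affine functions nonnegative on $V$. Suppose that $V$ is the solution set of the system*

$$a_i(y)\ge0,\quad b_i(y)\ge0,\quad a_i(y)b_i(y)=0\ \ \forall i;\qquad g_s(y)\ge0\ \ \forall s. \tag{4}$$

*Then $V$ is affinely equivalent to $Z(D)$ for a matrix $D$ of order $k=2m+r+1$ that is the sum of a positive semidefinite matrix and a nonnegative matrix. If all the pairs are strict and all $g_s$ are positive on $V$, then $D$ can be chosen with $t+Dt>0$ for all $t\in Z(D)$.*

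**Proof.** Define an affine map $\varphi:\mathbb R^d\to\mathbb R^k$ whose first $k-1$ coordinates are

$$\varepsilon a_1,\dots,\varepsilon a_m,\ \varepsilon b_1,\dots,\varepsilon b_m,\ \varepsilon g_1,\dots,\varepsilon g_r,$$

and whose last coordinate is determined by $e^T\varphi\equiv1$. Choose $\varepsilon>0$ so small that the last coordinate is positive on $V$. The map is injective, since otherwise the solution set of (4) would contain a line.

Let $L$ be the linear span of $\varphi(\mathbb R^d)$, so that $L\cap\{t:e^Tt=1\}=\varphi(\mathbb R^d)$. Let $\Pi$ be the orthogonal projector onto $L^\perp$, and put

$$D:=\Pi+\sum_{i=1}^m\left(e_ie_{m+i}^T+e_{m+i}e_i^T\right).$$

A point $t\in T$ belongs to $Z(D)$ if and only if $t\in L$ and $t_it_{m+i}=0$ for all $i$. Such a point equals $\varphi(y)$ for a solution $y$ of (4). Conversely, every point of $\varphi(V)$ has these properties. Hence $Z(D)=\varphi(V)$.

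For $t\in Z(D)$, we have $(Dt)_i=t_{m+i}$ and $(Dt)_{m+i}=t_i$, and the other coordinates of $Dt$ vanish. This gives the last statement. $\square$

**Theorem 3.2.** *For a nonempty finite set $V$ of dimension $d$, the following conditions are equivalent:*

*(i) some feasible problem (1) realizes $V$;*

*(ii) for some $k$, the set $V$ is affinely equivalent to a set $U\subset T$ such that $\mathcal M(U)$ is an exposed face of $\mathcal C_k^*$;*

*(iii) $V$ is facially separated.*

*If they hold, one can take $k\le2^{d+1}-1$.*

**Proof.** Proposition 2.1 gives $(i)\Leftrightarrow(ii)$, and Proposition 2.3 gives $(i)\Rightarrow(iii)$.

$(iii)\Rightarrow(ii)$. Identify the affine hull of $V$ with $\mathbb R^d$. We consider systems (4) formed from complementary pairs for $V$ and affine functions nonnegative on $V$, and call $2m+r$ the *size* of the system. Every point of $V$ solves every such system.

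Call an affine subspace $F$ *admissible* if it meets $V$ and is the common zero set of a family, possibly empty, of affine functions nonnegative on $V$. In this case,

$$F\cap\operatorname{conv}V=\operatorname{conv}(F\cap V). \tag{5}$$

We show by induction on $\delta=\dim F$ that there is a system of size at most $2^{\delta+1}-2$ whose solutions in $F$ form the set $F\cap V$. For $\delta=0$, take the empty system. Let $\delta\ge1$.

Suppose first that $F\cap V$ contains two distinct points $u,v$, and let $(a,b)$ separate them. Then $a(v)=b(u)=0$. Hence $F\cap\{a=0\}$ and $F\cap\{b=0\}$ are admissible and have dimension $\delta-1$. Combine their systems and add the pair $(a,b)$. Any solution in $F$ lies in one of the two subspaces, and therefore in $V$. The size is at most $2+2(2^\delta-2)=2^{\delta+1}-2$.

Suppose now that $F\cap V=\{v\}$. Let $g_1\ge0,\dots,g_\nu\ge0$ be the facet inequalities of $\operatorname{conv}V$ that are active at $v$. If $y\in F$ satisfies them, then $v+\theta(y-v)\in\operatorname{conv}V$ for small $\theta>0$, so $y=v$ by (5). Consequently, the linear parts of the $g_s$ span the dual space of $F-v$. Moreover, by Stiemke's theorem of the alternative,

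$$\sum_{s=1}^\nu\lambda_sg_s=0\ \text{ on }F\qquad\text{for some }\lambda_1,\dots,\lambda_\nu>0.$$

Number the functions so that the first $\delta$ are independent on $F$, and put $g_0:=\sum_{s>\delta}\lambda_sg_s$. On $F$, the inequalities $g_0,g_1,\dots,g_\delta\ge0$ force $g_1=\dots=g_\delta=0$, so their only solution is $v$. This system has size $\delta+1\le2^{\delta+1}-2$.

It remains to take $F=\mathbb R^d$ and apply Lemma 3.1. $\square$

Lemma 3.1 also applies directly to the pairs (3) on the affine hull of $T^*$. Thus a nonempty finite zero set of any copositive matrix of order $k$ is affinely equivalent to the zero set of a positive semidefinite plus nonnegative matrix of order $2k+1$.

The exponential order in Theorem 3.2 cannot be avoided. The counting step in the next proof is due to Jeroslow [14].

**Proposition 3.3.** *For $d\ge5$, the set $V=\{y\in\{-1,1\}^d:y_1\cdots y_d=1\}$ is facially separated and has dimension $d$. Every problem (1) realizing it has order $k\ge2^{d-1}$.*

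**Proof.** The set is facially separated because it consists of vertices of a cube. Put $\chi_S(y):=\prod_{i\in S}y_i$. For distinct sets $S,S'$ of size at most two, the symmetric difference is neither empty nor $\{1,\dots,d\}$. Hence

$$\sum_{y\in V}\chi_S(y)\chi_{S'}(y)=\frac12\sum_{y\in\{-1,1\}^d}(1+y_1\cdots y_d)\,\chi_S(y)\chi_{S'}(y)=0.$$

So the functions $\chi_S$, $|S|\le2$, are linearly independent on $V$. Therefore $V$ has dimension $d$, and a quadratic polynomial vanishing on $V$ vanishes on all of $\{-1,1\}^d$.

Let $Z(D)=\varphi(V)$, where $\varphi$ is injective and affine. Then $\varphi(y)^TD\varphi(y)=0$ also at the other $2^{d-1}$ vertices of the cube. Their images do not belong to $Z(D)$, so each image has a negative coordinate.

Take two of these vertices and exchange an entry in which they differ. We obtain two points of $V$ with the same sum. Hence no coordinate of $\varphi$ is negative at both vertices, and $k\ge2^{d-1}$. $\square$

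We next determine when a realization can have all the sets $P_{0*}(t)$ empty.

**Theorem 3.4.** *Let a nonempty finite set $V$ affinely span $\mathbb R^d$. The following conditions are equivalent:*

*(i) some feasible problem (1) with $P_{0*}(t)=\emptyset$ for all $t\in T^*$ realizes $V$;*

*(ii) for every $v\in V$, those members of strict complementary pairs for $V$ that vanish at $v$ have no other common zero in $\mathbb R^d$.*

**Proof.** $(i)\Rightarrow(ii)$. Identify $V$ with $T^*$. By (2), the pairs (3) are strict. Let $y\in\operatorname{aff}T^*$ be a common zero of their members that vanish at $v$. Then $t=v+\theta(y-v)$ satisfies $t_p=0$ whenever $v_p=0$, and $(Dt)_p=0$ whenever $v_p>0$. Hence $t\in Z(D)$ for all small $\theta$. Since $Z(D)$ is finite, $y=v$.

$(ii)\Rightarrow(i)$. Choose finitely many strict pairs $(a_i,b_i)$ that suffice for (ii). Let $Y$ be the closed set defined by $a_i\ge0$, $b_i\ge0$ and $a_ib_i=0$ for all $i$. Near a point $v\in V$, one member of each pair stays positive, so the other vanishes on $Y$. Thus $v$ is isolated in $Y$, and $Y\setminus V$ is closed.

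For distinct $u,v\in V$, some member of a chosen pair vanishes at $u$ and is positive at $v$. Its partner is positive at $u$. Their product is then positive at every convex combination of $V$ that gives positive weight to both $u$ and $v$. Hence $Y\setminus V$ does not meet $\operatorname{conv}V$.

Write $\operatorname{conv}V=\{y:g_s(y)\ge0\ \forall s\}$. By compactness, the polytope $\{y:g_s(y)+\eta\ge0\ \forall s\}$ misses $Y\setminus V$ for small $\eta>0$. Apply Lemma 3.1 to the chosen pairs and the functions $g_s+\eta$, and use Proposition 2.1. $\square$

The following construction will distinguish the conditions of Theorems 3.2 and 3.4, and will also give the complexity result. Let $y^0,\dots,y^\nu\in\mathbb R^r$ with $y^0\ne y^1$. Choose $m$ and distinct vectors $z^2,\dots,z^\nu\in\{0,1\}^m$, each with at least two ones. Put $\Delta:=\{0,e_1,\dots,e_m\}$ and

$$V:=\left(\{y^0,y^1\}\times\Delta\right)\cup\{(y^i,z^i):i=2,\dots,\nu\}. \tag{6}$$

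**Lemma 3.5.** *A complementary pair for the set (6) that separates $(y^0,z)$ from $(y^1,z)$, where $z\in\Delta$, does not depend on the second argument. The set (6) is facially separated if and only if some complementary pair for $\{y^0,\dots,y^\nu\}$ separates $y^0$ from $y^1$.*

**Proof.** Let $a(y^0,z)>0$ and $b(y^1,z)>0$. Then $a(y^1,z)=0$, and for every $z'\in\Delta$,

$$a(y^0,z')=a(y^1,z')+a(y^0,z)-a(y^1,z)>0.$$

Hence $b(y^0,\cdot)$ vanishes on $\Delta$, which affinely spans $\mathbb R^m$. So $b$ does not depend on the second argument. The same holds for $a$ by symmetry.

Points of $V$ with different second components are separated by a pair formed from $z_j$ and $1-z_j$. The second statement follows. $\square$

As an example, take $m=3$ and

$$y^0=(1,0),\quad y^1=(0,1),\quad y^2=(0,0),\quad y^3=(2,0),\quad y^4=(0,2).$$

The two coordinate functions form a complementary pair separating $y^0$ from $y^1$. Hence the eleven-point set (6) is realizable.

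Now let $(a,b)$ be any complementary pair separating $y^0$ from $y^1$. Then $a$ vanishes at $y^1=(y^2+y^4)/2$, and $b$ vanishes at $y^0=(y^2+y^3)/2$. So $a(y^2)=b(y^2)=0$. By Proposition 2.3, Lemma 3.5 and (2), the index $t$ corresponding to $(y^2,z^2)$ has $P_{0*}(t)\ne\emptyset$ in every realization. The shape of $T^*$ alone can therefore force a positive immobility order.

**Theorem 3.6.** *It is NP-complete to decide whether an explicitly listed finite set of rational points, with the ambient dimension part of the input, is realized by a feasible problem (1) of some order.*

**Proof.** By Theorem 3.2, we must decide whether the set is facially separated. For each two points, a certificate lists the subsets of $V$ on which the two functions vanish. It can be checked by linear programming, so the problem is in NP.

It is NP-complete to decide whether a digraph contains arc-disjoint paths from $s_0$ to $s_0'$ and from $s_1$ to $s_1'$ [15]. Add two new arcs $(s_0',s_0)$ and $(s_1',s_1)$, numbered $0$ and $1$. The paths exist if and only if arcs $0$ and $1$ lie on arc-disjoint directed cycles. Delete every arc that lies on no directed cycle. If arc $0$ or $1$ is deleted, the answer is negative. Otherwise, number the remaining arcs $0,\dots,\nu$.

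Summing one cycle through each arc gives a strictly positive integer circulation $\xi^0$. Extend it to a rational basis $\xi^0,\dots,\xi^r$ of the space of circulations, and set

$$y^i:=(\xi_i^1,\dots,\xi_i^r)/\xi_i^0,\qquad i=0,\dots,\nu.$$

The vectors of values of affine functions at these points are exactly the vectors $(\xi_i/\xi_i^0)_i$, where $\xi$ is a circulation. A complementary pair separating $y^0$ from $y^1$ thus corresponds to two nonnegative circulations with disjoint supports, positive on arcs $0$ and $1$ respectively. By cycle decomposition, these exist if and only if the required cycles exist.

If $y^0=y^1$, the answer is again negative. In both negative cases, output $\{0,1,2\}\subset\mathbb R$, which is not facially separated. Otherwise, output the set (6) with $m=\nu+1$. This takes polynomial time, and Lemma 3.5 completes the reduction. $\square$

## 4. Polyhedral faces: the exposed and the non-exposed cases

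Let $H_j(V)$ be the dimension of the space of functions on $V$ given by polynomials of degree at most $j$, with $H_j(V):=0$ for $j<0$. On the hyperplane $e^Tt=1$, every polynomial of degree at most two agrees with a quadratic form. Hence

$$\dim\mathcal M(U)=H_2(U)\qquad\text{for finite }U\subset T. \tag{7}$$

Let $\sigma(i)$ be the number of ones in the binary expansion of $i$, and put

$$\psi_j(N):=|\{i\in\mathbb Z:0\le i<N,\ \sigma(i)\le j\}|.$$

For subsets of the Boolean cube, lower bounds on $H_j$ in terms of such numbers are known [16,17]. The next inequality and the induction that uses it follow that work, in particular [17]. We include a proof for completeness.

**Lemma 4.1.** *For all integers $j$ and $\alpha\ge\beta\ge0$,*

$$\psi_j(\alpha+\beta)\le\psi_j(\alpha)+\psi_{j-1}(\beta).$$

**Proof.** Counting even and odd integers separately gives

$$\psi_j(N)=\psi_j(\lceil N/2\rceil)+\psi_{j-1}(\lfloor N/2\rfloor). \tag{8}$$

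We use induction on $\alpha+\beta$. The cases $\beta=0$ and $\alpha=\beta=1$ are immediate. Otherwise, put

$$N_0:=\lceil\alpha/2\rceil+\lceil\beta/2\rceil,\qquad N_1:=\lfloor\alpha/2\rfloor+\lfloor\beta/2\rfloor.$$

Both numbers are smaller than $\alpha+\beta$. Apply (8) to $\psi_j(\alpha)$ and $\psi_{j-1}(\beta)$. Then apply the induction hypothesis to the two upper halves and to the two lower halves. This yields

$$\psi_j(\alpha)+\psi_{j-1}(\beta)\ge\psi_j(N_0)+\psi_{j-1}(N_1).$$

If $\alpha$ and $\beta$ are not both odd, the right side equals $\psi_j(\alpha+\beta)$ by (8).

If both are odd, write $\alpha+\beta=2\mu$, so that $N_0=\mu+1$ and $N_1=\mu-1$. Since $\sigma(\mu-1)\le j-1$ implies $\sigma(\mu)\le j$, we have

$$\psi_j(\mu+1)+\psi_{j-1}(\mu-1)\ge\psi_j(\mu)+\psi_{j-1}(\mu)=\psi_j(2\mu).\qquad\square$$

**Lemma 4.2.** *If $V$ is facially separated, then $H_j(V)\ge\psi_j(|V|)$ for all $j$.*

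**Proof.** We use induction on $|V|$. The case of one point is clear. Otherwise, let $(a,b)$ separate two points of $V$. The subsets of $V$ on which $a$ and $b$ are positive are nonempty and disjoint. After exchanging $a$ and $b$ if necessary, the sets

$$V_0:=\{v\in V:a(v)=0\},\qquad V_1:=\{v\in V:a(v)>0\}$$

satisfy $|V_0|\ge|V_1|\ge1$.

Restrict the polynomial functions of degree at most $j$ from $V$ to $V_0$. The image has dimension $H_j(V_0)$. The kernel contains the functions $af$ with $\deg f\le j-1$, which form a space of dimension $H_{j-1}(V_1)$. By induction and Lemma 4.1,

$$H_j(V)\ge\psi_j(|V_0|)+\psi_{j-1}(|V_1|)\ge\psi_j(|V|).\qquad\square$$

Let $\Phi(h)$ be the $h$-th positive integer $i$ with $\sigma(i)\le2$. Then $\Phi(h)=h$ for $h\le6$, and the next values are as follows.

| $h$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|
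| $\Phi(h)$ | 8 | 9 | 10 | 12 | 16 | 17 | 18 | 20 | 24 | 32 |

Since $\Phi(1+d(d+1)/2)=2^d$, we have $\log_2\Phi(h)=\sqrt{2h}+O(1)$.

**Theorem 4.3.** *For positive integers $h$ and $N$, the following conditions are equivalent:*

*(i) some feasible problem (1) has $|T^*|=N$ and $\dim\mathcal M(T^*)=h$;*

*(ii) some cone $\mathcal C_k^*$ has an exposed face of dimension $h$ with exactly $N$ extreme rays;*

*(iii) $h\le N\le\Phi(h)$.*

**Proof.** Conditions (i) and (ii) are equivalent by Proposition 2.1. By the definition of $\Phi$, the inequality $\psi_2(N)\le h$ holds if and only if $N\le\Phi(h)$. Also, $\psi_2(\Phi(h))=h$.

$(i)\Rightarrow(iii)$. Clearly $h\le N$. Proposition 2.3, Lemma 4.2 and (7) give $h\ge\psi_2(N)$.

$(iii)\Rightarrow(i)$. For sufficiently large $d$, let $V\subset\{0,1\}^d$ consist of the binary expansions of $0,\dots,\Phi(h)-1$. This set is facially separated and is closed under replacing ones by zeros. Hence the monomial $\prod_{i\in S}y_i$ vanishes on $V$ unless the indicator vector of $S$ belongs to $V$. The square-free monomials of degree at most two span the quadratic functions on $V$. Therefore $H_2(V)\le\psi_2(\Phi(h))=h$, and Lemma 4.2 gives equality.

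Choose $h$ points of $V$ at which the evaluations of quadratic polynomials are linearly independent, and add any $N-h$ other points of $V$. The resulting set is facially separated and has $H_2=h$. Theorem 3.2 and (7) give (i). $\square$

The upper bound extends to infinite sets $T^*$: the number of their connected components is at most $\Phi(\dim\mathcal M(T^*))$. Indeed, points $u,v$ from different components satisfy $u^TDv>0$. One point from each of any finitely many components therefore gives a facially separated set.

**Corollary 4.4.** *In an exposed polyhedral face of $\mathcal C_k^*$, any seven or fewer extreme rays are linearly independent, and any three or fewer generate a face.*

**Proof.** Write the face as $\mathcal M(T^*)$. The first statement follows from Lemma 4.2, because $\psi_2(N)=N$ for $N\le7$.

Let $U\subset T^*$ with $1\le|U|\le3$, and put $U':=T^*\cap\operatorname{span}U$. Since $H_1(U')\le3$ and $\psi_1(5)=4$, Lemma 4.2 gives $|U'|\le4$. Hence $\mathcal M(U')$ is simplicial, and $\mathcal M(U)$ is one of its faces. The projector onto $(\operatorname{span}U)^\perp$ exposes $\mathcal M(U')$ in $\mathcal M(T^*)$, so $\mathcal M(U)$ is a face of $\mathcal M(T^*)$. $\square$

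The second statement extends the known 3-neighborliness of the correlation polytope [18] to all exposed polyhedral faces. Both numbers are sharp. In a realization of $\{0,1\}^3$, the matrices $tt^T$ have the same sum over the four even vertices as over the four odd ones.

We now drop exposedness. Call $V$ *inscribed* if some polynomial $f$ of degree at most two vanishes on $V$ and is positive on $(\operatorname{conv}V)\setminus V$. The sufficiency part of the next theorem uses successive exposure of faces, as in [13].

**Theorem 4.5.** *A nonempty finite set $V$ is affinely equivalent to a set $U$ for which $\mathcal M(U)$ is a face of some cone $\mathcal C_k^*$ if and only if $V$ is inscribed. The face can then be chosen as an exposed face of an exposed face.*

**Proof.** Let $\mathcal M(U)$ be a face with $U$ finite, and let $E$ be its linear span. As for every face of a cone, $\mathcal M(U)=\mathcal C_k^*\cap E$.

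Suppose that a nontrivial nonnegative combination of the matrices $(u+v)(u+v)^T$, with $u\ne v$ in $U$, lies in $E$. Then it lies in the face, and so does one of these matrices. For the corresponding $u,v$, we get $uv^T+vu^T\in E$. Hence $tt^T\in\mathcal M(U)$ for every $t\in[u,v]$, contradicting the finiteness of $U$.

By Gordan's theorem of the alternative, there is a symmetric matrix $B$ orthogonal to $E$ with $(u+v)^TB(u+v)>0$ for all $u\ne v$ in $U$. Thus $u^TBu=0$ and $u^TBv>0$. The polynomial $t^TBt$ shows that $U$ is inscribed.

Conversely, let $V$ affinely span $\mathbb R^d$ and be inscribed by means of $f$. Define $\varphi$ and $\Pi$ as in Lemma 3.1, with $m=0$ and with the facet inequalities of $\operatorname{conv}V$ as the inequalities $g_s\ge0$. The map $\varphi$ is injective because the polytope is bounded, and $Z(\Pi)=\varphi(\operatorname{conv}V)$. So $\mathcal M(\varphi(\operatorname{conv}V))$ is an exposed face of $\mathcal C_k^*$.

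Since $\varphi$ is injective and $e^T\varphi\equiv1$, there is a symmetric matrix $B$ with $\varphi(y)^TB\varphi(y)=f(y)$. The functional $W\mapsto B\bullet W$ is nonnegative on that face and vanishes there exactly on $\mathcal M(\varphi(V))$. $\square$

An affine equivalence between subsets of simplices extends linearly to their spans, and so induces a linear isomorphism of the cones $\mathcal M$. Theorems 3.2 and 4.5 therefore describe all nonzero polyhedral faces up to isomorphism. They come from inscribed sets, and the exposed ones come from those for which one can take $f=\sum_ia_ib_i$ with complementary pairs $(a_i,b_i)$.

Being inscribed is equivalent to the solvability of the linear system

$$f(v)=0\ \ \forall v\in V,\qquad f\big((u+v)/2\big)\ge1\ \ \forall u\ne v\in V,$$

in the coefficients of $f$. In contrast with Theorem 3.6, this can be decided in polynomial time for rational $V$.

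To illustrate the difference, let $V$ be the vertex set of a regular $N$-gon on the unit circle, with $N\ge6$. It is inscribed by means of $f(y)=1-\|y\|^2$. A quadratic polynomial vanishing at five points of the circle is a multiple of $f$, so $H_2(V)=5$. Theorem 4.5 gives a face of dimension five with $N$ extreme rays. Since $\Phi(5)=5<N$, Theorem 4.3 shows that this face is not linearly isomorphic to an exposed face of a completely positive cone of any order.

## 5. Conclusions

The Finiteness Assumption of [2] strongly restricts the position of the immobile indices. Up to affine equivalence, the nonempty finite sets that occur are exactly the facially separated ones. Their shape may force an exponentially large matrix order or positive immobility orders.

The same characterization gives the exact relation between the number of immobile indices and the dimension of their multiplier cone. It also shows that exposedness of a polyhedral face of $\mathcal C_k^*$ has consequences that do not depend on the embedding. In each dimension, the exposed polyhedral faces have finitely many combinatorial types, whereas the non-exposed ones have infinitely many already in dimension five.

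All the characterizations above leave the order $k$ free. They do not determine the largest possible number of isolated immobile indices for a prescribed $k$.
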